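# A Short Proof of the Privacy Limit in Cloud-based Multi-sensor Estimation of a Binary Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits a model of Nekouei, Skoglund and Johansson in which each of $M$ sensors measures the sum of a common process, a private local process and noise, all mutually independent. Their main theorem identifies the limiting privacy level of a sensor when the sensors send their own estimates of the common process to a cloud. It assumes binary processes and statistically identical sensors whose estimates are not independent of the common process. We prove this theorem from one entropy identity and the inequality $\log(1+t)\le\sqrt t$. The proof needs no estimator at the cloud, no concentration inequality and no limit theorem, and it gives an explicit exponential bound for every $M$. We also reprove their $O(1/M)$ bound on the privacy loss when the cloud receives the sum of the measurements and the noises are Gaussian with variances bounded away from zero. The constant improves by a factor of four.

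## I. Introduction

### A. Motivation

A sensor that reports to a cloud may disclose events in its own surroundings along with the quantity it is meant to measure. The amount disclosed depends on the other sensors too. Their reports reveal the common part of the measurement, which makes the private part easier to isolate.

Nekouei, Skoglund and Johansson [1] quantified this effect for binary processes and identical, informative sensors. They showed that, as the network grows, a sensor's privacy falls to the level it would have if the cloud saw that sensor's report together with the true common process. The question addressed here is how little is needed to prove this.

### B. Contributions

The proof of the main theorem in [1] rests on three lemmas and occupies four appendices. It derives the optimal fusion rule of the cloud and bounds the error of a second rule by Hoeffding's inequality. It then passes to the limit using the Borel–Cantelli lemma, dominated convergence and continuity of mutual information.

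Our proof has two steps. First, the gap between the privacy level and its claimed limit is a conditional mutual information, so it is at most the cloud's remaining uncertainty about the common process. Second, this uncertainty is a finite sum, and $\log(1+t)\le\sqrt t$ bounds it by a product with one factor per sensor. Appendices I and II contain the whole proof, which uses no result of [1].

The argument also gives a convergence rate. It covers sensors with a conditional error probability of $0$ or $1$, for which the log-likelihood ratios used in [1] are not all finite.

Two further results are not needed for this proof. We show that the assumption of informative estimates can be dropped. We also give a short proof of the second theorem of [1], on summed measurements with Gaussian noise, with a smaller constant.

### C. Related Work

The model and both asymptotic theorems are due to [1]. We know of no other published proof of its main theorem. The wider area is surveyed in [2].

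The tools used here are classical. The exponential decay of the entropy of a finite-valued parameter given independent observations goes back to Rényi [3], as does the idea of bounding entropy by square roots of probabilities. Our second step is a binary instance of that idea, proved in full. For a binary variable, Arıkan [4, Prop. 2] gives two-sided bounds on conditional entropy in terms of the Bhattacharyya parameter. The exact decay exponent is the Chernoff information; see Vajda [5], Kanaya and Han [6] and, for other leakage measures, Wu *et al.* [7].

Those results concern the variable that all observations share, whereas the private variable in [1] enters only one observation. Our contribution is to reduce the second problem to the first and so obtain an elementary proof. After the reduction one could instead construct a test, apply the law of large numbers and invoke Fano's inequality. The square-root bound makes all three unnecessary.

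For summed measurements we use the standard argument behind the Gaussian channel capacity bound [8]. Related mutual information bounds for aggregation in federated learning appear in [9].

Section II sets up the model, and Section III states the results. Section IV evaluates the bounds in an example, and Section V concludes. The proofs are in the appendices.

## II. System Model

The processes in [1] are i.i.d. in time and every statement concerns a single instant, so we omit the time index. Sensor $i\in\{1,\dots,M\}$ measures

$$Z^i=Y+X^i+N^i .$$

The common variable $Y$ and the local variable $X^i$ have finite supports $\mathcal Y,\mathcal X^i\subset\mathbb R$, and $N^i$ is real-valued noise. The variables $Y,X^1,N^1,X^2,N^2,\dots$ are mutually independent.

*1) Estimation Problem:* In the *local scheme*, sensor $i$ computes the maximum a posteriori (MAP) estimate

$$\hat Y^i=\arg\max_{y\in\mathcal Y}\Pr(Y=y\mid Z^i),$$

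with one fixed tie-breaking rule for all sensors. The cloud receives

$$U_M=(\hat Y^1,\dots,\hat Y^M).$$

In the *global scheme*, the cloud receives

$$Z^{{\rm c},M}=\sum_{j=1}^M Z^j+N^{\rm c},$$

where the noise $N^{\rm c}$ is independent of everything else.

*2) Privacy Metric:* Following [1], the privacy level of sensor $i\le M$ is $\mathsf H[X^i\mid U_M]$ in the local scheme and $\mathsf H[X^i\mid Z^{{\rm c},M}]$ in the global scheme. The privacy loss is $\mathsf H[X^i]$ minus the privacy level. Logarithms are natural.

For finite-valued random variables, entropies are nonnegative and conditional mutual information satisfies [8, Ch. 2]

$$\mathsf I[A;B\mid C]=\mathsf H[A\mid C]-\mathsf H[A\mid B,C]=\mathsf H[B\mid C]-\mathsf H[B\mid A,C]\ge0. \tag{1}$$

## III. Privacy Analysis of the Local and Global Schemes

### A. Privacy Level of the Local Scheme

Define

$$L_i=\mathsf H[X^i\mid Y,\hat Y^i]=\mathsf H[X^i]-\mathsf I[X^i;Y,\hat Y^i].$$

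This quantity does not depend on $M$. The first lemma compares it with the privacy level.

**Lemma 1.** *In the local scheme, for all $M\ge i$,*

$$0\le \mathsf H[X^i\mid U_M]-L_i\le \mathsf H[Y\mid U_M].$$

*Proof:* See Appendix I. ∎

The left inequality is the lower bound of [1, Lemma 1]. The right inequality says that any privacy above that bound comes from the cloud's uncertainty about $Y$.

For the asymptotic analysis we adopt the assumptions of [1]:

1. The support of $Y$ is $\{y_1,y_2\}$.
2. The local variables are binary and share one distribution.
3. The measurement noises share one distribution.

Write $\pi_l=\Pr(Y=y_l)$ for $l=1,2$. Under these assumptions,

$$p=\Pr(\hat Y^j=y_1\mid Y=y_1),\qquad q=\Pr(\hat Y^j=y_2\mid Y=y_2)$$

do not depend on $j$. The Bhattacharyya coefficient of the two conditional laws of an estimate is

$$\rho=\sqrt{p(1-q)}+\sqrt{(1-p)q}.$$

**Theorem 1.** *In the local scheme under assumptions 1–3, for all $M\ge i$,*

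$$0\le \mathsf H[X^i\mid \hat Y^1,\dots,\hat Y^M]-L_i\le\rho^M. \tag{2}$$

*If $p\ne1-q$, then $\rho<1$, and hence*

$$\lim_{M\to\infty}\mathsf H[X^i\mid \hat Y^1,\dots,\hat Y^M]=\mathsf H[X^i]-\mathsf I[X^i;Y,\hat Y^i]. \tag{3}$$

*Proof:* See Appendix II. ∎

Statement (3) is [1, Theorem 1], and (2) adds an exponential rate. The excluded case $p=1-q$ is the one in which each estimate is independent of $Y$. The following lemma settles it too.

**Lemma 2.** *In the local scheme under assumptions 1–3, if $p=1-q$, then every $\hat Y^j$ is almost surely constant, and both sides of (3) equal $\mathsf H[X^i]$.*

*Proof:* See Appendix III. ∎

Thus (3) holds under assumptions 1–3 alone.

### B. Privacy Level of the Global Scheme

Assumptions 1–3 are not imposed in this subsection. As in [1], suppose instead that $N^j$ and $N^{\rm c}$ are zero-mean Gaussian with variances $\sigma_j^2$ and $\sigma_{\rm c}^2$, and that

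$$\sigma_{\min}^2=\min\Big(\sigma_{\rm c}^2,\ \inf_j\sigma_j^2\Big)>0.$$

Let $\Delta_i=\max\mathcal X^i-\min\mathcal X^i$.

**Theorem 2.** *In the global scheme under these Gaussian assumptions, for all $M\ge i$,*

$$0\le\mathsf H[X^i]-\mathsf H[X^i\mid Z^{{\rm c},M}]\le\frac{\Delta_i^2}{8(M+1)\sigma_{\min}^2}. \tag{4}$$

*Consequently,*

$$\limsup_{M\to\infty}M\Big(\mathsf H[X^i]-\mathsf H[X^i\mid Z^{{\rm c},M}]\Big)\le\frac{\Delta_i^2}{8\sigma_{\min}^2}.$$

*Proof:* See Appendix IV. ∎

This implies Lemma 4 and Theorem 2 of [1], which have $2$ in place of $8$.

## IV. Numerical Results

To illustrate the bounds, let $Y$ and every $X^j$ be uniform on $\{0,\frac12\}$, and let all noises be zero-mean Gaussian with variance $\frac14$. The MAP rule compares $Z^j$ with $\frac12$. With $\Phi$ the standard normal distribution function,

$$p=q=\tfrac12\Phi(1)+\tfrac14\approx0.6707,\qquad \rho\approx0.9399.$$

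The privacy level tends to $L_i\approx0.625$ in the local scheme and to $\log2\approx0.693$ in the global scheme. The table lists the bounds on the distance to these limits, rounded up.

| $M$ | Local scheme, bound (2) | Global scheme, bound (4) |
|---|---|---|
| 50 | $4.6\times10^{-2}$ | $2.5\times10^{-3}$ |
| 100 | $2.1\times10^{-3}$ | $1.3\times10^{-3}$ |
| 200 | $4.2\times10^{-6}$ | $6.3\times10^{-4}$ |

## V. Conclusions and Future Work

For binary processes and identical sensors, the privacy limit of the local scheme can be found without analyzing how the cloud estimates the common process. An entropy identity and one scalar inequality give the theorem of [1] with an exponential rate. We do not claim that this rate, or the constant for the Gaussian global scheme, is optimal. Finding the exact asymptotics is a natural next step.

## Appendix I: Proof of Lemma 1

Given $Y$, the pair $(X^i,\hat Y^i)$ is a function of $(X^i,N^i)$, and the other estimates are functions of $(X^j,N^j)_{j\ne i}$. So the other estimates are conditionally independent of $(X^i,\hat Y^i)$ given $Y$, and

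$$\mathsf H[X^i\mid Y,U_M]=\mathsf H[X^i\mid Y,\hat Y^i]=L_i.$$

Therefore

$$\mathsf H[X^i\mid U_M]-L_i=\mathsf I[X^i;Y\mid U_M],$$

which lies between $0$ and $\mathsf H[Y\mid U_M]$ by (1). ∎

## Appendix II: Proof of Theorem 1

Let $P=(p,1-p)$ and $Q=(1-q,q)$ be the laws of one estimate given $Y=y_1$ and $Y=y_2$. The estimates are independent given $Y$, so for $u\in\mathcal Y^M$,

$$
\begin{aligned}
a_u&:=\Pr(Y=y_1,U_M=u)=\pi_1\prod_{j=1}^MP(u_j),\\
b_u&:=\Pr(Y=y_2,U_M=u)=\pi_2\prod_{j=1}^MQ(u_j).
\end{aligned}
$$

For $t\ge0$, the inequality $2s\le 1+s^2$ gives

$$\log(1+t)=\int_0^{\sqrt t}\frac{2s}{1+s^2}\,ds\le\sqrt t. \tag{5}$$

A value $u$ with $a_ub_u=0$ either never occurs or determines $Y$, so it contributes nothing to $\mathsf H[Y\mid U_M]$. Hence

$$
\begin{aligned}
\mathsf H[Y\mid U_M]&=\sum_{u:\,a_ub_u>0}\left[a_u\log\Big(1+\frac{b_u}{a_u}\Big)+b_u\log\Big(1+\frac{a_u}{b_u}\Big)\right]\\
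&\overset{(a)}{\le}2\sum_u\sqrt{a_ub_u}
=2\sqrt{\pi_1\pi_2}\,\Big(\sum_{v\in\mathcal Y}\sqrt{P(v)Q(v)}\Big)^M
\overset{(b)}{\le}\rho^M,
\end{aligned}
$$

where $(a)$ is (5) and $(b)$ uses $2\sqrt{\pi_1\pi_2}\le\pi_1+\pi_2=1$. With Lemma 1, this proves (2).

If $p\ne1-q$, the arithmetic–geometric mean inequality is strict and gives

$$\rho<\frac{p+(1-q)}2+\frac{(1-p)+q}2=1.$$

So (3) follows from (2). ∎

## Appendix III: Proof of Lemma 2

Let $\mu_l$ be the law of $Z^j$ given $Y=y_l$, and let $A$ be the set on which the sensor decides $y_1$. By the MAP rule, $\pi_1\mu_1(B)\ge\pi_2\mu_2(B)$ for every Borel set $B\subseteq A$, and the reverse inequality holds for $B\subseteq A^c$. The hypothesis says that $\mu_1(A)=\mu_2(A)=p$.

Suppose $0<p<1$. Taking $B=A$ and $B=A^c$ gives $\pi_1=\pi_2$. On each of $A$ and $A^c$, the signed measure $\mu_1-\mu_2$ then has one sign and total mass zero, so $\mu_1=\mu_2$. The distribution function $F$ of $X^j+N^j$ therefore satisfies $F(z-y_1)=F(z-y_2)$ for all $z$. This makes $F$ periodic, which is impossible because its limits at $-\infty$ and $+\infty$ differ.

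Thus $\Pr(\hat Y^j=y_1)=p\in\{0,1\}$, and the estimates are almost surely constant. Since $X^i$ is independent of $Y$, both sides of (3) equal $\mathsf H[X^i]$. ∎

## Appendix IV: Proof of Theorem 2

The total noise $G=N^{\rm c}+\sum_{j=1}^MN^j$ is zero-mean Gaussian with variance $s^2\ge(M+1)\sigma_{\min}^2$. Let $\varphi$ be its density, and let $f$ be the density of $V=X^i+G$. Put $c=(\min\mathcal X^i+\max\mathcal X^i)/2$, so that $|X^i-c|\le\Delta_i/2$.

The privacy loss equals $\mathsf I[X^i;Z^{{\rm c},M}]\ge0$. We have $Z^{{\rm c},M}=V+R$, where $R=MY+\sum_{j\ne i}X^j$ is independent of $(X^i,V)$. Therefore

$$
\begin{aligned}
\mathsf I[X^i;Z^{{\rm c},M}]&\overset{(a)}{\le}\mathsf I[X^i;V,R]=\mathsf I[X^i;V]=\mathsf E\left[\log\frac{\varphi(G)}{f(V)}\right]\\
&\overset{(b)}{\le}\mathsf E\left[\log\frac{\varphi(G)}{\varphi(V-c)}\right]
=\frac{\mathsf E[(X^i-c+G)^2-G^2]}{2s^2}\\
&=\frac{\mathsf E[(X^i-c)^2]}{2s^2}\le\frac{\Delta_i^2}{8(M+1)\sigma_{\min}^2}.
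\end{aligned}
$$

Step $(a)$ holds because $Z^{{\rm c},M}$ is a function of $(V,R)$. In $(b)$, the right side minus the left side is the Kullback–Leibler divergence $\mathsf D[f\,\|\,\varphi(\cdot-c)]$, which is nonnegative. This proves (4). Multiplying by $M$ and letting $M\to\infty$ gives the second claim. ∎
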